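# On the critical step-size of the greedy deterministic multiple row-action method with Polyak momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zuo and Wang added Polyak momentum to the greedy single and multiple row-action methods, obtaining the mMWRK and mFDBK methods. We ask whether the two methods tolerate the same amount of momentum, and show that they do not. With momentum parameter $\beta$, mMWRK converges on every consistent linear system for all step-sizes below $2(1-\beta)$. For mFDBK with greedy parameter $\theta\in(0,1]$, we prove that the critical step-size is
$$\frac{2(1-\beta)^2}{1+\beta}\left(1+\Theta\Big(\frac{\beta}{\ln^2(\mathrm e/\theta)}\Big)\right),$$
with absolute constants. For the standard choice $\theta=1/2$, one matrix with three columns produces divergence for all step-sizes of at least $12(1-\beta)^2/(1+\beta)$. Even with the best step-size, momentum then slows the worst-case convergence of mFDBK by a factor of order $1/(1-\beta)$. The main tool is an interpolation theorem for greedy block steps.

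## 1. Introduction

Consider a consistent system of linear equations
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m,$$
where $A$ has no zero rows. The Kaczmarz method [10] projects the current iterate onto the hyperplane of one equation at a time. The maximal weighted residual Kaczmarz (MWRK) method [6, 12] always takes the farthest hyperplane. The fast deterministic block Kaczmarz (FDBK) method of Chen and Huang [4] collects all rows that pass the greedy test of Bai and Wu [2, 3], merges them into one equation, and projects onto its hyperplane.

Polyak's heavy-ball technique [15] scales such a step by $\alpha$ and adds $\beta$ times the previous displacement. Loizou and Richtárik [11] analyzed it for randomized row-action methods. Wu, Zuo and Wang [18] applied it to MWRK and FDBK. Their guarantees, like that of Su et al. [16] for the greedy randomized method, confine $\beta$ to an interval that shrinks as the conditioning of $A$ deteriorates. Their experiments use values up to $\beta=3/4$, and the two methods respond alike. It is natural to ask whether this likeness is a general fact: *can the multiple row-action method carry as much momentum as the single one?*

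The best matrix-independent guarantee that we know for mFDBK comes from fixed-point theory. Theorem 2.1 of Cortild and Peypouquet [5], applied to the reflections in the merged hyperplanes, gives convergence for
$$\alpha<\alpha_0:=\frac{2(1-\beta)^2}{1+\beta}.$$
This bound makes no use of the greedy rule. For mMWRK, the greedy rule raises it to $2(1-\beta)$, by an argument known from convex optimization [7, 8]. Divergence of the heavy-ball method has been studied in depth for gradients of smooth strongly convex functions [9, 14], and has been observed numerically for Polyak step-sizes [13]. These examples do not transfer to FDBK, whose steps must all come from one matrix through one threshold test.

In this work we answer the question in the negative. The greedy rule does carry mFDBK beyond $\alpha_0$, but only by a relative margin of exact order $\beta/\ln^2(\mathrm e/\theta)$ (Theorem 6.1). The critical step-size is therefore quadratic in $1-\beta$, however selective the rule is. Knowing the condition number does not help. For $\theta=1/2$ and matrices with $\sigma_r^2(A)/\|A\|_F^2\ge\rho$, the best worst-case convergence factor of mFDBK is $1-\Theta((1-\beta)\rho)$ (Theorem 6.2). By contrast, mMWRK attains $1-\min\{\rho,1-\beta\}/16$.

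Section 2 recalls the methods. Section 3 describes which steps FDBK can take. Sections 4 and 5 contain the convergence and divergence analyses. Section 6 combines them into the main results, and Section 7 concludes the paper.

*Notation.* We write $\langle u,v\rangle=\operatorname{Re}(u^*v)$, and $\iota_j$ for the $j$th coordinate vector. The range of $A^*$ is $\mathcal R(A^*)$, the smallest nonzero singular value of $A$ is $\sigma_r(A)$, and $\rho(A)=\sigma_r^2(A)/\|A\|_F^2$. Throughout, $\alpha>0$, $0\le\beta<1$, $0<\theta\le1$, and
$$\varepsilon=1-\beta,\qquad \gamma=\alpha/\varepsilon,\qquad K=\theta^{-1/2}.$$

## 2. The greedy deterministic row-action methods with momentum

Let $\psi_i(x)=|b_i-A_{i,:}x|^2/\|A_{i,:}\|^2$ and $\omega_i=\|A_{i,:}\|^2$.

**Algorithm 1** (The mFDBK method; $\theta=1/2$ in [18]). Given $x^{(0)},x^{(1)}\in\mathcal R(A^*)$, repeat for $k=1,2,\dots$:

1. Determine $U_k=\{i:\psi_i(x^{(k)})\ge\theta\max_j\psi_j(x^{(k)})+(1-\theta)\sum_j\omega_j\psi_j(x^{(k)})/\|A\|_F^2\}$.
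2. Compute $\eta_k=\sum_{i\in U_k}(b_i-A_{i,:}x^{(k)})\iota_i$.
3. Set $x^{(k+1)}=x^{(k)}+\alpha\dfrac{\eta_k^*(b-Ax^{(k)})}{\|A^*\eta_k\|^2}A^*\eta_k+\beta(x^{(k)}-x^{(k-1)})$, omitting the middle term if $\eta_k=0$.

We work with the errors $e_k=x^{(k)}-A^\dagger b$, which stay in $\mathcal R(A^*)$. Put $a_i=A_{i,:}^*/\|A_{i,:}\|$. For $0\ne e\in\mathcal R(A^*)$ define
$$N(e)=\max_i|a_i^*e|,\qquad Q(e)=\frac{\sum_i\omega_i|a_i^*e|^2}{\sum_i\omega_i},\qquad \tau(e)^2=\theta N(e)^2+(1-\theta)Q(e).\tag{2.1}$$
Row $i$ is *active* at $e$ if $|a_i^*e|\ge\tau(e)$. With $U(e)$ the set of active rows, let
$$d(e)=\sum_{i\in U(e)}\omega_ia_ia_i^*e,\qquad g(e)=\frac{\langle d(e),e\rangle}{\|d(e)\|^2}\,d(e),\qquad g(0)=0.\tag{2.2}$$
Then $g(ce)=cg(e)$ for real $c$, and Algorithm 1 reads
$$e_{k+1}=e_k-\alpha g(e_k)+\beta(e_k-e_{k-1}).\tag{2.3}$$
The mMWRK method is (2.3) with $g(e)$ replaced by $a_ia_i^*e$, where $i$ is one index attaining $N(e)$.

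**Lemma 2.1.** *For both methods, $\rho(A)\|e\|^2\le\|g(e)\|^2=\langle g(e),e\rangle\le\|e\|^2$.*

*Proof.* The vector $g(e)$ is the orthogonal projection of $e$ onto a line, which gives the equality and the upper bound. For mFDBK,
$$\|d(e)\|\le\sum_{i\in U(e)}\omega_i|a_i^*e|\le\langle d(e),e\rangle/\tau(e),\tag{2.4}$$
so $\|g(e)\|\ge\tau(e)$. For mMWRK, $\|g(e)\|=N(e)$. Finally, $N(e)^2\ge\tau(e)^2\ge Q(e)\ge\rho(A)\|e\|^2$. ∎

**Definition 2.2.** A step-size is *safe* for $(\beta,\theta)$ if Algorithm 1 converges to $A^\dagger b$ for every consistent system and every initial pair in $\mathcal R(A^*)$. The *critical step-size* $\alpha_*(\beta,\theta)$ is the infimum of the unsafe step-sizes.

For a single equation, (2.3) is linear with characteristic polynomial
$$\chi(\zeta)=\zeta^2-(1+\beta-\alpha)\zeta+\beta.$$
Since $\chi(-1)=2(1+\beta)-\alpha$, we have
$$\alpha_*(\beta,\theta)\le2(1+\beta).\tag{2.5}$$

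## 3. The structure of the FDBK step

For nonzero $e,f\in\mathcal R(A^*)$ put
$$T(e,f)=\frac{\langle g(e),f\rangle}{\|g(e)\|^2}=\frac{\langle d(e),f\rangle}{\langle d(e),e\rangle}.$$
The first lemma rests on the observation that, at a fixed threshold, $d$ is a subgradient of a convex function.

**Lemma 3.1.** *Any nonzero $f_1,\dots,f_p\in\mathcal R(A^*)$, $p\ge2$, can be renumbered so that*
$$|T(f_k,f_j)|\le\frac{\tau(f_j)}{\tau(f_k)}\quad(j>k),\qquad |T(f_k,f_j)|\le K\frac{\tau(f_j)}{\tau(f_k)}\quad(j<k).$$
*In this numbering, $|T(f_1,f_2)\cdots T(f_{p-1},f_p)\,T(f_p,f_1)|\le K$.*

*Proof.* By homogeneity we may assume that every $\tau(f_k)=1$, so that $N(f_k)\le K$. Let $e,f$ be two of the vectors. By (2.4),
$$|\langle d(e),f\rangle|\le N(f)\sum_{i\in U(e)}\omega_i|a_i^*e|\le K\langle d(e),e\rangle.$$
Now let $\Phi(y)=\frac12\sum_i\omega_i\max\{|a_i^*y|^2-1,0\}$. Then
$$\Phi(f)=\Phi(\pm f)\ge\frac12\sum_{i\in U(e)}\omega_i(|a_i^*f|^2-1)\ge\Phi(e)+\langle d(e),\pm f-e\rangle.$$
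Hence $|T(e,f)|\le1$ whenever $\Phi(f)\le\Phi(e)$. Number the vectors in order of nonincreasing $\Phi$. ∎

To prove a converse, we first remove the requirement $\|a_i\|=1$. A *weighted family* is a finite list of vectors $a_i$ spanning $\mathbb R^n$, of any length including zero, with weights $\omega_i>0$. Formulas (2.1) and (2.2) define a map $g$ for every weighted family.

**Lemma 3.2.** *For every weighted family in $\mathbb R^n$ there is a real matrix with $n+1$ independent columns whose FDBK map sends $(e,0)$ to $(g(e),0)$ for all $e\in\mathbb R^n$.*

*Proof.* Multiplying all $a_i$ by one positive number does not change $g$, so assume $\|a_i\|<1$. For each $i$ take the two rows
$$\sqrt{\omega_i/2}\,\Big(a_i^T,\ \pm\sqrt{1-\|a_i\|^2}\Big).$$
At $(e,0)$ both have normalized residual $|\langle a_i,e\rangle|$. They are therefore active together, and then contribute $\omega_i\langle a_i,e\rangle(a_i,0)$ to $d$. Their sums and differences span $\mathbb R^{n+1}$. ∎

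The next theorem shows that Lemma 3.1 is essentially the only restriction on the steps at independent points. It is in the spirit of Afriat's theorem [1] and of convex interpolation [17].

**Theorem 3.3.** *Let $f_1,\dots,f_P\in\mathbb R^n$ be linearly independent, let $g_1,\dots,g_P\in\mathbb R^n$ be nonzero, and put $T_{kj}=\langle g_k,f_j\rangle/\|g_k\|^2$. Suppose that $T_{kk}=1$ for all $k$ and that, for some $\tau_1,\dots,\tau_P>0$,*
$$|T_{kj}|<\tau_j/\tau_k\quad(j>k),\qquad |T_{kj}|<K\tau_j/\tau_k\quad(j<k).\tag{3.1}$$
*Then some weighted family satisfies $g(f_k)=g_k$ for all $k$.*

*Proof.* Let $a_k^0=\tau_kg_k/\|g_k\|^2$, so that $\langle a_k^0,f_j\rangle=\tau_kT_{kj}$. If $\theta=1$, take the $a_k^0$ together with a basis of very short vectors, all with weight one. Only $a_k^0$ is active at $f_k$, and the claim follows.

Let $\theta<1$. Choose $\kappa\in(1/K,1)$ so close to $1$ that $a_k=a_k^0$ satisfies
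$$|\langle a_k,f_j\rangle|<\kappa\tau_j\quad(j>k),\qquad |\langle a_k,f_j\rangle|<K\kappa\tau_j\quad(\text{all }j).\tag{3.2}$$
We shall arrange that $\tau(f_k)=\kappa\tau_k$.

Start with a basis of vectors $a$ of weight one, so short that $|\langle a,f_j\rangle|<\kappa\tau_j$ for all $j$. Then add $a_P,a_{P-1},\dots,a_1$ in this order, as follows. Let $b_k$ be the sum of $\omega\langle a,f_k\rangle a$ over the members $(a,\omega)$ already chosen that have $|\langle a,f_k\rangle|\ge\kappa\tau_k$. For large $\Omega_k>0$ set
$$p_k=\Omega_kg_k-b_k,\qquad a_k=\frac{\tau_kp_k}{\langle p_k,f_k\rangle},\qquad \omega_k=\frac{\langle p_k,f_k\rangle}{\tau_k^2}.$$
Then $\langle a_k,f_k\rangle=\tau_k$ and $b_k+\omega_k\langle a_k,f_k\rangle a_k=\Omega_kg_k$. Since $a_k\to a_k^0$ as $\Omega_k\to\infty$, we can keep $\omega_k>0$ and (3.2).

It remains to fix the thresholds. Let $N_k$ be the largest value of $|\langle a,f_k\rangle|$ in the family. Then $\kappa\tau_k<N_k<K\kappa\tau_k$, and hence
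$$Q_k:=\frac{\kappa^2\tau_k^2-\theta N_k^2}{1-\theta}\in(0,\kappa^2\tau_k^2).$$
Let $S$ be the total weight so far, and let $S_k=\sum\omega\langle a,f_k\rangle^2$ over the same members. For large $W$, linear independence provides a vector $v$ with
$$\langle v,f_k\rangle^2=Q_k+(SQ_k-S_k)/W\in(0,\kappa^2\tau_k^2)\qquad\text{for all }k.$$
Add $v$ with weight $W$. Now $N(f_k)=N_k$ and $Q(f_k)=Q_k$, so $\tau(f_k)=\kappa\tau_k$. Neither $v$ nor $a_1,\dots,a_{k-1}$ is active at $f_k$. Thus $d(f_k)=\Omega_kg_k$, and $T_{kk}=1$ gives $g(f_k)=g_k$. ∎

## 4. Convergence analyses

For $k\ge1$ define
$$w_k=e_{k-1}-e_k,\qquad u_k=\gamma g(e_k),\qquad h_k=u_k-w_k,\qquad z_k=e_k-\frac\beta\varepsilon w_k.$$
The sequence $z_k$ is the usual auxiliary sequence of the heavy-ball method [7]. From (2.3),
$$w_{k+1}=\beta w_k+\varepsilon u_k=w_k+\varepsilon h_k,\qquad z_{k+1}=z_k-u_k.$$
Put $V_k=\|z_k\|^2+\beta\varepsilon^{-2}\|w_k\|^2$. The Cauchy–Schwarz inequality gives $\|e_k\|^2\le(1+\beta)V_k$.

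**Lemma 4.1.** *For both methods,*
$$V_{k+1}-V_k=\frac{1+\beta}{\varepsilon}\Big[\Big(1-\frac{\alpha_0}{\alpha}\Big)\|u_k\|^2-\beta\|h_k\|^2\Big],\tag{4.1}$$
$$\|e_{k+1}\|^2-(1+\beta)\|e_k\|^2+\beta\|e_{k-1}\|^2=\|w_{k+1}\|^2+\beta\|w_k\|^2-2\alpha\|g(e_k)\|^2.\tag{4.2}$$

*Proof.* Since $\langle u_k,e_k\rangle=\|u_k\|^2/\gamma$,
$$\|z_{k+1}\|^2-\|z_k\|^2=\Big(1-\frac2\gamma\Big)\|u_k\|^2+\frac{2\beta}{\varepsilon}\langle u_k,w_k\rangle.\tag{4.3}$$
To obtain (4.1), combine this with
$$2\langle u_k,w_k\rangle=\|u_k\|^2+\|w_k\|^2-\|h_k\|^2,\qquad \|w_{k+1}\|^2=\beta\|w_k\|^2+\varepsilon\|u_k\|^2-\beta\varepsilon\|h_k\|^2.$$
For (4.2), expand $\|e_k-w_{k+1}\|^2+\beta\|e_k+w_k\|^2$ and use $w_{k+1}-\beta w_k=\alpha g(e_k)$. ∎

The region in the next theorem is that of [5]. We need the explicit rate.

**Theorem 4.2.** *If $\alpha=s\alpha_0$ with $0<s<1$, then*
$$V_{k+1}\le\Big(1-\frac{s(1-s)}{2(1+\beta)}\,\varepsilon\rho(A)\Big)V_k.$$

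*Proof.* Write $\rho=\rho(A)$. We have $\gamma=2s\varepsilon/(1+\beta)$, so $\beta\gamma^2\le\varepsilon^2$. By Lemma 2.1 and $\|w_k\|^2\le2\|u_k\|^2+2\|h_k\|^2$,
$$V_k\le2\|e_k\|^2+\frac{3\beta}{\varepsilon^2}\|w_k\|^2\le\frac{8}{\gamma^2\rho}\|u_k\|^2+\frac{6\beta}{\varepsilon^2}\|h_k\|^2.$$
By (4.1),
$$V_k-V_{k+1}=\frac{2(1-s)}\gamma\|u_k\|^2+\frac{\beta(1+\beta)}\varepsilon\|h_k\|^2\ge\min\Big\{\frac{(1-s)\gamma\rho}4,\frac\varepsilon6\Big\}V_k.$$
The first entry of the minimum is the stated one, and it is at most $\varepsilon/8$. ∎

To pass beyond $\alpha_0$, we show that the greedy rule forbids long stretches of nearly constant velocity. The last term of (4.1) then cannot be small.

**Theorem 4.3.** *Let $\beta>0$ and $p=\lfloor\log_3K\rfloor+2$. If*
$$\alpha_0\le\alpha\le\alpha_0\Big(1+\frac{\beta}{1300p^2}\Big),$$
*then mFDBK converges linearly on every consistent system.*

*Proof.* Let $L=\lceil6/\varepsilon\rceil$ and $J=pL$. Then $6\le\varepsilon L\le7$, and $\gamma L\ge6$ because $\gamma\ge\alpha_0/\varepsilon\ge\varepsilon$. For $k\ge J$ let
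$$I=\{k-J+1,\dots,k\},\qquad D_k^2=\varepsilon^2J\sum_{i\in I}\|h_i\|^2.$$
Then $\|w_i-w_j\|\le D_k$ for all $i,j\in I$. We claim that $\|w_k\|\le5D_k$.

Suppose not. Split $I$ into its $L$ residue classes modulo $L$, each with $p$ elements. One class $I'$ satisfies $\sum_{i\in I'}\|h_i\|^2\le D_k^2/(\varepsilon^2JL)$, so $\|h_i\|\le D_k/6$ on $I'$. For $i\in I'$ and $j\in I$ it follows that $\|u_i-w_j\|\le7D_k/6$ and $\|u_i\|>23D_k/6$. In particular $e_i\neq0$, and
$$\langle u_i,w_j\rangle\ge\tfrac23\|u_i\|^2.$$
For distinct $i,i'\in I'$, the difference $e_{i'}-e_i$ is, up to sign, a sum of at least $L$ vectors $w_j$ with $j\in I$. Therefore
$$|T(e_i,e_{i'})|=\Big|1+\gamma\frac{\langle u_i,e_{i'}-e_i\rangle}{\|u_i\|^2}\Big|\ge\tfrac23\gamma L-1\ge3.$$
Lemma 3.1 now gives $3^p\le K$, a contradiction. This proves the claim.

Consequently $\|u_k\|^2\le26(D_k^2+\|h_k\|^2)$. Since $\varepsilon J\le7p$, summation yields, for every $M\ge J$,
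$$\sum_{k=J}^M\|u_k\|^2\le26(49p^2+1)\sum_{k=1}^M\|h_k\|^2\le1300p^2\sum_{k=1}^M\|h_k\|^2.$$
The hypothesis implies $1-\alpha_0/\alpha<\beta/(1300p^2)$. Summing (4.1) and using $V_{M+1}\ge0$, we bound $\sum_{k\ge J}\|u_k\|^2$ by a constant times $V_1+\sum_{k<J}\|u_k\|^2$. The latter is at most a constant times $V_1$, because $\|g(e)\|\le\|e\|$. With Lemma 2.1 we obtain $\sum_{k\ge1}V_k\le CV_1$, where $C$ does not depend on the initial pair.

The same bound holds from every starting index. Hence the tails $\sum_{j\ge k}V_j$ contract by the factor $1-1/C$ at each step. ∎

**Remark 4.4** (The single row-action method). For comparison, we apply the argument of [7, 8] to mMWRK with $\alpha<2\varepsilon$, that is, $\gamma<2$. Put $N_k=N(e_k)$. Then $\|u_k\|=\gamma N_k$ and $2\langle u_k,w_k\rangle\le\gamma(N_{k-1}^2-N_k^2)$. By (4.3), the quantity $Y_k=\|z_k\|^2+\gamma\beta N_{k-1}^2/\varepsilon$ decreases by at least $\gamma(2-\gamma)N_k^2$. Also
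$$Y_k':=\|z_k\|^2-\beta\varepsilon^{-2}\|w_k\|^2=(\|e_k\|^2-\beta\|e_{k-1}\|^2)/\varepsilon,$$
whose increments are given by (4.2). With $c=(2-\gamma)/4$, the function $\Psi_k=Y_k-cY_k'$ is bounded below by a multiple of $V_k$ and satisfies
$$\Psi_k-\Psi_{k+1}\ge\tfrac12\gamma(2-\gamma)N_k^2+c\beta\|w_k\|^2/\varepsilon.$$
Thus mMWRK converges linearly for all $\alpha<2(1-\beta)$. For $\alpha=1-\beta$ and $\rho=\rho(A)$, the bound $N_{k-1}\le N_k+\|w_k\|$ gives $\Psi_k\le(\frac3{2\rho}+\frac2\varepsilon)N_k^2+4\beta\varepsilon^{-2}\|w_k\|^2$. Hence $\Psi_{k+1}\le(1-\min\{\rho,\varepsilon\}/16)\Psi_k$.

## 5. Divergence analyses

By Lemma 3.2, a step-size is unsafe as soon as (2.3) has an unbounded orbit for some weighted family. We give three constructions.

### 5.1. Rotating orbits

Rotating orbits and their mixtures are familiar from [5, 9, 14]. The task here is to make them compatible with (3.1).

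**Theorem 5.1.** *Let $\theta<1$, $P\ge3$ and $t=\frac{1-\beta}{1+\beta}\cot\frac{\pi}{2P}$. Suppose that*
$$\Big|\cos\frac{j\pi}P-t\sin\frac{j\pi}P\Big|<K^{j/P},\qquad j=1,\dots,P-1.\tag{5.1}$$
*Then every $\alpha\in(\alpha_P,2)$ is unsafe, where*
$$\alpha_P=\frac{2(1+\beta^2-2\beta\cos(\pi/P))}{1+\beta}=\alpha_0\Big(1+\frac{4\beta}{\varepsilon^2}\sin^2\frac\pi{2P}\Big).$$

*Proof.* Let $R$ be the plane rotation by $\pi/P$. Let $S$ act on $\mathbb R^P$ by $S\iota_j=\iota_{j+1}$ for $j<P$ and $S\iota_P=-\iota_1$. Then $O=R\oplus S$ is orthogonal and $O^P=-I$. For $s\in[0,1]$ and $\zeta\ge1$ close to $1$, put
$$f=(\sqrt{1-s}\,\iota_1,\sqrt s\,\iota_1),\qquad H=(1+\beta)I-\zeta O-\beta\zeta^{-1}O^{-1},$$
$$c_j=\langle Hf,O^jf\rangle,\qquad \hat\alpha(s,\zeta)=\|Hf\|^2/c_0.$$

First take $\zeta=1$. For $s=0$, the map $H$ acts on the plane as multiplication by $(1-\mathrm e^{\mathrm i\pi/P})(1-\beta \mathrm e^{-\mathrm i\pi/P})$. This gives $c_0>0$, $\hat\alpha=\alpha_P$, and $c_j/c_0=\cos(j\pi/P)-t\sin(j\pi/P)$. For $s=1$ we have $c_0=1+\beta$, $\hat\alpha=2(1+\beta+\beta^2)/(1+\beta)\ge2$, and $|c_j/c_0|\le1$ for $0<j<P$. For intermediate $s$, the ratios $c_j/c_0$ are weighted means of these two cases. Hence
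$$|c_j/c_0|<K^{j/P},\qquad 0<j<P,\quad 0\le s\le1.\tag{5.2}$$

Given $\alpha\in(\alpha_P,2)$, fix $\zeta>1$ so close to $1$ that (5.2) persists and $\hat\alpha(0,\zeta)<\alpha<\hat\alpha(1,\zeta)$. Choose $s\in(0,1)$ with $\hat\alpha(s,\zeta)=\alpha$. For $1\le k\le P$ set
$$f_k=O^kf,\qquad g_k=Hf_k/\alpha,\qquad \tau_k=K^{k/P}.$$
The $f_k$ are independent because $s>0$, and $T_{kj}=c_{j-k}/c_0$. Since $c_{j+P}=-c_j$, (5.2) is exactly (3.1). Theorem 3.3 gives a family with $g(f_k)=g_k$. By homogeneity, $e_k=\zeta^kO^kf$ satisfies $\alpha g(e_k)=He_k$ for all $k$. This is (2.3), and $\|e_k\|=\zeta^k$. ∎

### 5.2. Intermittent orbits

The second construction works even for $\theta=1$. It is a form of parametric resonance. The steps are nearly full while the error falls and nearly zero while it overshoots.

**Theorem 5.2.** *If $\beta\ge1/2$, then $\alpha_*(\beta,\theta)\le\frac92(1-\beta)^2$ for every $\theta\in(0,1]$.*

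*Proof.* The interval $\frac92\varepsilon^2<\alpha<1+\beta$ is nonempty. We show that all but countably many of its points are unsafe. Consider the scalar recurrence
$$x_{k+1}=x_k-\alpha\lambda_kx_k+\beta(x_k-x_{k-1}).\tag{5.3}$$

*Step 1: one overshoot.* Let $\ell\ge1$ be the largest integer with $\alpha\ell(\ell-1)<2$. Let $X_k$ solve (5.3) with $X_0=X_1=1$, where $\lambda_k=1$ for $k\le\ell$ and $\lambda_k=0$ afterwards. By induction, $0\le X_{k-1}-X_k\le\alpha(k-1)$ and $1\ge X_k\ge1-\alpha k(k-1)/2>0$ for $1\le k\le\ell$. Therefore
$$\sum_{k=1}^\ell X_k\ge\ell-\frac{\alpha(\ell^3-\ell)}6>\frac23\sqrt{\frac2\alpha}.$$
For $\ell=1$ the last inequality holds because $\alpha\ge1$. For $\ell\ge2$ the difference of its two sides is concave in $\alpha$. It is positive at the endpoints $\alpha=2/(\ell(\ell\pm1))$, where it equals $\frac13(2\ell\pm1)-\frac23\sqrt{\ell(\ell\pm1)}$.

The identity $z_{k+1}=z_k-\gamma\lambda_kX_k$ now gives
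$$Z:=\lim_kX_k=1-\gamma\sum_{k=1}^\ell X_k<1-\frac{2\sqrt{2\alpha}}{3\varepsilon}<-1.$$
For fixed $\ell$, each $X_k$ is a nonzero polynomial in $\alpha$. After discarding countably many $\alpha$, we may thus assume $\inf_k|X_k|>0$.

*Step 2: periodic repetition.* Extend $\lambda\in\mathbb R^P$ periodically, and let $M(\lambda)$ map $(x_1,x_0)$ to $(x_{P+1},x_P)$. Let $\lambda^0$ consist of $\ell$ ones followed by $P-\ell$ zeros. As $P\to\infty$, $M(\lambda^0)$ tends to a rank-one matrix with eigenvector $(1,1)$ and eigenvalue $Z$. The intermediate propagators stay uniformly bounded.

Hence, for a large $P\ge3$, $M(\lambda^0)$ has a simple real eigenvalue $\mu<-1$ with $|\mu|^{1/P}<1+\beta$. The corresponding solution, normalized by $x_1=1$, satisfies $x_{k+P}=\mu x_k$. It is uniformly close to $X_k$ for $0\le k\le P$, so it has no zero term. These properties persist for $\lambda$ near $\lambda^0$, and $\mu$ and $x_k$ depend smoothly on $\lambda$.

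*Step 3: lifting.* Define vectors in $\mathbb R^P$ by
$$y_k=\big(|x_k|\,|\mu|^{k/P}\big)^{1/2}\iota_k\quad(1\le k\le P),\qquad y_{k+P}=\mu y_k,\qquad \alpha\hat g_k=(1+\beta)y_k-y_{k+1}-\beta y_{k-1}.$$
For $1\le k,j\le P$, the quantity $\alpha|\langle\hat g_k,y_j\rangle|/|x_j|$ equals $(1+\beta)|\mu|^{k/P}$ if $j=k$. It equals $|\mu|^{(k+1)/P}$ if $j\equiv k+1$, it equals $\beta|\mu|^{(k-1)/P}$ if $j\equiv k-1 \pmod P$, and it vanishes otherwise. Thus
$$|\langle\hat g_k,y_j\rangle|/|x_j|<\langle\hat g_k,y_k\rangle/|x_k|\qquad(j\ne k).\tag{5.4}$$

For $\delta>0$ put $e_k=(x_k,\delta y_k)$ and $g_k=(\lambda_kx_k,\delta\hat g_k)$. These vectors satisfy (2.3) with $g_k$ in place of $g(e_k)$. The conditions $\langle g_k,e_k\rangle=\|g_k\|^2$ read
$$\lambda_k(1-\lambda_k)=\delta^2\,\frac{\|\hat g_k\|^2-\langle\hat g_k,y_k\rangle}{x_k^2},\qquad k=1,\dots,P.$$
At $(\lambda,\delta)=(\lambda^0,0)$ the Jacobian with respect to $\lambda$ is diagonal with entries $\pm1$. The implicit function theorem therefore gives a solution for small $\delta>0$.

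The right-hand sides are positive, because $\alpha^2\|\hat g_k\|^2\ge(1+\beta)^2\|y_k\|^2$ and $\alpha<1+\beta$. Hence $0<\lambda_k<1$, and (5.4) gives
$$|\langle g_k,e_j\rangle|/|x_j|<\langle g_k,e_k\rangle/|x_k|\qquad(j\ne k).$$
So (3.1) holds for the independent vectors $e_1,\dots,e_P$, with $\tau_k=|x_k|$ and any $K\ge1$. Theorem 3.3 and homogeneity give an orbit of (2.3) with $e_{k+P}=\mu e_k$. ∎

### 5.3. One matrix for all parameters

The matrices above depend on $(\alpha,\beta)$, and their orbits have nonzero initial velocity. For the standard method, both features can be removed.

**Theorem 5.3.** *Let $\theta=1/2$. There are a real matrix $A_\circ$ with three independent columns and a plane $\Pi\subset\mathbb R^3$ with the following property. Let $0\le\beta<1$, $\alpha\ge6\alpha_0$ and $0\ne x_*\in\Pi$. Then mFDBK for $A_\circ x=A_\circ x_*$, started from $x^{(0)}=x^{(1)}=0$, satisfies $\limsup_k\|x^{(k)}-x_*\|^{1/k}>1$.*

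*Proof.* Let $t=9/20$, $\varphi=\arctan t$ and $\sigma=\sqrt{1+t^2}$. We construct a weighted family in the plane for which $g(e)$ always points clockwise from $e$, by an angle close to $\varphi$.

*Step 1: a continuous family.* Let $n(s)=(\cos s,\sin s)$, $B(x,y)=(x-ty,\sigma y)$ and $\nu(e)=\|Be\|$. For $0\le s\le\pi$ put
$$v(s)=\nu(n(s))\,(\cos s+t\sin s,\ \sin s-t\cos s).$$
This is a positive multiple of $n(s-\varphi)$. The polar angle $\Theta(s)$ of $Bn(s)$ increases from $0$ to $\pi$. Direct calculation gives $B^{-T}v(s)=\nu(n(s))(\cos s+t\sin s,\sigma\sin s)$, and hence
$$\frac{\langle v(s),n(s')\rangle}{\nu(n(s'))}=\cos\Delta-X\sin\Delta,\qquad \Delta=\Theta(s')-\Theta(s),\quad X=2t\sigma\sin^2s.\tag{5.5}$$
The modulus of (5.5) is at most $\sqrt{1+4t^2\sigma^2}=1+2t^2<\sqrt2$.

We claim that this modulus is less than $1$ when $0\le s<s'\le\pi$ and $(s,s')\neq(0,\pi)$. Here $0<\Delta<\pi$, so it suffices to show $X<\cot(\Delta/2)$. This is clear for $s=0$. For $s>0$, write $\nu=\nu(n(s))$. Since $\Delta\le\pi-\Theta(s)$,
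$$\cot\frac\Delta2\ge\tan\frac{\Theta(s)}2=\frac{\sigma\sin s}{\nu+\cos s-t\sin s}.$$
Using $\nu^2=1-2t\sin s\cos s+2t^2\sin^2s$, we see that the right-hand side exceeds $X$ exactly when $2t\sin s<\nu$. This in turn means $2t^2\sin^2s+2t\sin s\cos s<1$. It holds because the left side is at most $t^2+t\sigma<0.7$.

*Step 2: a finite family.* Fix a small $\xi>0$. By Step 1 and compactness, there is $\eta\in(0,1)$ with $(1+\eta)(1+2t^2)<\sqrt2$ such that, for $s,s'\in[0,\pi]$,
$$(1+\eta)|\langle v(s),n(s')\rangle|<(1-\eta/2)\nu(n(s'))\qquad\text{if }\xi\le s'-s\le\pi-\xi.\tag{5.6}$$
Choose an integer $M>\pi/\xi$ so large that
$$(1+\eta)\langle v(s),n(s')\rangle>(1+\eta/2)\nu(n(s'))\qquad\text{if }|s'-s|\le\pi/M.\tag{5.7}$$
The family has three kinds of members.

- The vectors $a_j=(1+\eta)v(j\pi/M)$, $j=1,\dots,M$, with weights $\Omega^{-j}$.
- The vectors $\sqrt2B^Tn(s)$, with weight $\Omega^{-M-1}$, for $s$ in a finite grid so fine that $(1-\eta/2)\sqrt2\,\nu\le N\le\sqrt2\,\nu$.
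- The zero vector, with a weight so large that $Q\le\eta\nu^2$. This weight is chosen after $\Omega$.

Then $(1-\eta/2)\nu\le\tau\le(1+\eta/2)\nu$.

Let $e=n(s')$ with $0<s'\le\pi$. By (5.7), the member with index $\lceil s'M/\pi\rceil$ is active. Let $j$ be the smallest active index, so that $j\pi/M<s'+\xi$. By (5.6), $j\pi/M$ lies within $\xi$ of $s'$ modulo $\pi$. Thus $\langle a_j,e\rangle a_j$ points clockwise from $e$ by an angle within $\xi$ of $\varphi$, and its length is bounded below independently of $e$ and $\Omega$. For large $\Omega$, the other active members change the direction of $d(e)$ by less than $\xi$.

By homogeneity, the clockwise angle $\varphi(e)$ from $e$ to $g(e)$ is within $2\xi$ of $\varphi$ for all $e\ne0$. Now
$$\det(g(e),e)=\|e\|^2\sin\varphi(e)\cos\varphi(e),\qquad \|g(e)\|^2=\|e\|^2\cos^2\varphi(e),$$
and $\sin^2\varphi=81/481>1/6$. For small $\xi$ there are therefore constants $\kappa_1,\kappa_2>0$ with
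$$\det(g(e),e)\ge\kappa_1\|e\|^2,\qquad \|g(e)\|^2\le\kappa_2\|e\|^2,\qquad \kappa_2<6\kappa_1^2.$$
Let $A_\circ$ be the matrix given by Lemma 3.2, and let $\Pi=\mathbb R^2\times\{0\}$.

*Step 3: growth.* Suppose that $e_0=e_1\ne0$ and $\limsup_k\|e_k\|^{1/k}\le1$. Put $L_k=\det(e_{k-1},e_k)$. Then $L_1=0$ and $|L_k|\le\|e_k\|\|w_k\|$. By (2.3),
$$L_{k+1}=\beta L_k+\alpha\det(g(e_k),e_k).$$
For $0<r<1$, let $\mathcal E$, $\mathcal W$ and $\mathcal L$ be the sums over $k\ge1$ of $r^k\|e_k\|^2$, $r^k\|w_k\|^2$ and $r^kL_k$. They are finite, $\mathcal E>0$, and $\mathcal L^2\le\mathcal E\mathcal W$. The recurrence for $L_k$ and identity (4.2) give
$$(r^{-1}-\beta)\mathcal L\ge\alpha\kappa_1\mathcal E,\qquad (r^{-1}+\beta)\mathcal W\le(2\alpha\kappa_2+r^{-1}-1-\beta+\beta r)\mathcal E.$$
In the second inequality we dropped the negative boundary term $-(1-\beta r)\|e_1\|^2$. Combining the three inequalities and letting $r\to1$, we get
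$$\frac{\alpha^2\kappa_1^2}{\varepsilon^2}\le\frac{2\alpha\kappa_2}{1+\beta}.$$
Hence $\alpha\le\alpha_0\kappa_2/\kappa_1^2<6\alpha_0$, contrary to the hypothesis. ∎

## 6. Choice of $\alpha$ and $\beta$

We first determine the critical step-size.

**Theorem 6.1.** *Let $\Lambda=\ln(\mathrm e/\theta)$. For all $0\le\beta<1$ and $0<\theta\le1$,*
$$\frac{\beta}{5200\,\Lambda^2}\le\frac{\alpha_*(\beta,\theta)}{\alpha_0}-1\le\frac{2800\,\beta}{\Lambda^2}.$$
*For $\beta\ge1/2$ we also have $(1-\beta)^2\le\alpha_*(\beta,\theta)\le\frac92(1-\beta)^2$.*

*Proof.* The lower bounds follow from Theorems 4.2 and 4.3, since $p\le2\Lambda$ and $\alpha_0\ge\varepsilon^2$. The last upper bound is Theorem 5.2.

For $\beta\le1/2$, (2.5) gives $\alpha_*/\alpha_0-1\le4\beta/\varepsilon^2\le16\beta$. For $\beta\ge1/2$, Theorem 5.2 gives $\alpha_*/\alpha_0-1\le\frac94(1+\beta)-1\le5\beta$. This proves the upper bound when $\beta=0$ or $\Lambda\le13$.

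Now let $\beta>0$ and $\ell=\ln(1/\theta)>12$. Take $P=\lfloor\ell/(4\varepsilon)\rfloor\ge3$. In Theorem 5.1 we then have $t\le2\varepsilon P/\pi\le(\ln K)/\pi$. For $x>0$,
$$|\cos x-t\sin x|\le1+tx<K^{x/\pi},$$
so (5.1) holds. Moreover $\alpha_P<2$ and $\varepsilon P\ge3\ell/16$. Hence
$$\frac{\alpha_*}{\alpha_0}-1\le\frac{\alpha_P}{\alpha_0}-1\le\frac{\pi^2\beta}{(\varepsilon P)^2}\le\frac{330\,\beta}{\Lambda^2}.\qquad∎$$

Next we allow the step-size to depend on the conditioning. For $\theta=1/2$, let $q(\alpha,\beta,\rho)$ be the supremum of $\limsup_k\|e_k\|^{2/k}$ over all consistent systems with $\rho(A)\ge\rho$ and all initial pairs in $\mathcal R(A^*)$.

**Theorem 6.2.** *There is an absolute constant $\rho_0>0$ such that, for all $0\le\beta<1$ and $0<\rho\le\rho_0$,*
$$1-1536(1-\beta)\rho\le\inf_{\alpha>0}q(\alpha,\beta,\rho)\le1-\frac{(1-\beta)\rho}{16}.$$

*Proof.* The upper bound is Theorem 4.2 with $\alpha=\alpha_0/2$. For the lower bound, take $\rho_0=\min\{\rho(A_\circ),1/1536\}$. If $\alpha\ge6\alpha_0$, then $q>1$ by Theorem 5.3. So assume $\alpha<6\alpha_0\le12\varepsilon^2$.

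Let $F(\zeta)=1+\beta-\zeta-\beta/\zeta$. For $0<\delta\le1/2$,
$$F(1-\delta\varepsilon)=\delta\varepsilon^2\,\frac{1-\delta}{1-\delta\varepsilon}\in[\delta\varepsilon^2/2,\ \delta\varepsilon^2].$$
Put $\zeta=1-96\varepsilon\rho$, $\tilde\zeta=1-768\varepsilon\rho$, $H=F(\zeta)$ and $H'=2(1+\beta)-H$. Then $48\varepsilon^2\rho\le H\le1/16$ and $F(\tilde\zeta)\ge4H$.

If $\alpha\le4H$, then $\chi(\tilde\zeta)=\tilde\zeta(\alpha-F(\tilde\zeta))\le0$. If $\alpha\ge H'-3H$, then $\chi(-\tilde\zeta)=\tilde\zeta(2(1+\beta)-F(\tilde\zeta)-\alpha)\le0$. In both cases $\chi$ has a real root of modulus at least $\tilde\zeta$. A single equation then gives $q\ge\tilde\zeta^2\ge1-1536\varepsilon\rho$.

It remains to treat $4H<\alpha<H'-3H$. Define positive numbers by
$$s=\frac{H'-\alpha}{H'-H},\qquad t^2=\frac{sH}\alpha,\qquad x=\frac{\alpha t}H,\qquad y=\frac{\alpha\sqrt{1-t^2}}{H'},\qquad \kappa^2=\frac{1+(2s-1)^2}{2x^2}.$$
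Then $0<s<1$, $t^2\le1/4$, $tx=s$ and $\sqrt{1-t^2}\,y=1-s$. Also
$$\frac\alpha H\ge x^2=\frac{\alpha(H'-\alpha)}{H(H'-H)}\ge\frac{3(H'-3H)}{H'-H}\ge2,$$
so $H/(2\alpha)\le\kappa^2\le1/2$.

Let $A$ have the four unit rows $a_\pm=(t,\pm\sqrt{1-t^2},0)$ and $(\kappa,0,\pm\sqrt{1-\kappa^2})$. The matrix $A^TA$ is diagonal, and $\rho(A)\ge\min\{H/(4\alpha),1/4\}\ge\rho$. At $(x,y,0)$ the squared residuals are $1$, $(2s-1)^2$, and twice the mean of these two numbers. Hence only $a_+$ is active, and $g(x,y,0)=a_+$. By symmetry, $g(x,-y,0)=a_-$.

Since $(Hx,\pm H'y,0)=\alpha a_\pm$, the sequence $e_k=\zeta^k(x,(-1)^ky,0)$ solves (2.3). Therefore $q\ge\zeta^2\ge1-1536\varepsilon\rho$. ∎

**Remark 6.3.** In the worst case, mFDBK with its best step-size needs $\Theta\big(\frac1{(1-\beta)\rho}\big)$ iterations per digit. By Remark 4.4, mMWRK with $\alpha=1-\beta$ needs $O\big(\frac1\rho+\frac1{1-\beta}\big)$. So the cost of momentum is multiplicative for multiple rows and at most additive for a single row. The step-size $\alpha=1-\beta$ makes mFDBK diverge on $A_\circ$ for every $\beta\ge11/13$.

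**Remark 6.4.** Six pairs $(\alpha,\beta)$ are compared in [18, Section 5.2]. Four of them are unsafe for mFDBK with $\theta=1/2$.

- For $\beta=3/4$ we have $6\alpha_0=3/7$. Theorem 5.3 therefore covers $(1/2,3/4)$ and $(3/4,3/4)$. The latter is the fastest pair in those experiments.
- For $\beta=1/2$, take $P=4$ in Theorem 5.1, so that $t=(1+\sqrt2)/3$. The left sides of (5.1) are below $0.14$, $0.81$ and $1.28$, while the right sides exceed $1.09$, $1.18$ and $1.29$. Thus every $\alpha$ with $(5-2\sqrt2)/3<\alpha<2$ is unsafe, where $(5-2\sqrt2)/3\approx0.724$. This covers $(1,1/2)$ and $(3/4,1/2)$.

The pair $(3/4,1/2)$ is the one recommended in [18] for mMWRK. By Remark 4.4, it is safe for that method.

## 7. Conclusions

The greedy single and multiple row-action methods respond differently to Polyak momentum. The mMWRK method converges on all consistent systems for $\alpha<2(1-\beta)$. The critical step-size of mFDBK has order $(1-\beta)^2$, and its relative excess over $2(1-\beta)^2/(1+\beta)$ has exact order $\beta/\ln^2(\mathrm e/\theta)$. For the standard greedy parameter, no choice of step-size avoids a worst-case slowdown of order $1/(1-\beta)$.

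These are worst-case statements. The divergent orbits lie in an invariant subspace created by paired rows, so they do not conflict with the speed-ups reported in [18]. We have not shown that they survive perturbations of the matrix. The constants in Theorems 6.1 and 6.2 are not optimized, and the exact value of $\alpha_*(\beta,1/2)$ for $\beta>0$ remains open. In particular, our bounds do not decide whether the remaining pairs $(1/2,1/2)$ and $(1,1/4)$ of [18] are safe for mFDBK.
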